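# On the Persistency of Excitation of Radial Basis Function Networks on Attractors and Periodic Orbits

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study radial basis function (RBF) networks whose input is the state of a dynamical system. The basis width is proportional to the node spacing $h$, and only nodes within distance $Rh$ of the input set are retained. The main result is a necessary and sufficient geometric condition for excitation that does not degrade as the network is refined. For Gaussian networks and $R\ge 1/2$, the time-averaged excitation matrix is uniformly comparable to the diagonal matrix of node visit frequencies if and only if the input distribution is doubling and its support is uniformly nonflat on all scales. Under this condition the lower bound also holds for multiquadrics. For compactly supported ergodic measures of positive entropy of $C^2$ planar diffeomorphisms and three-dimensional flows, it holds up to a factor $h^\varepsilon$ for nodes near a set of probability at least $1-\varepsilon$. On an analytic periodic orbit in general position, by contrast, a Gaussian grid network loses a factor of exact order $h^{2\lfloor 2R\rfloor}$ at the worst grid shift. Under the geometric condition, we also show that full-rank state feedback excites fine affine Gaussian networks without dither, with a loss of order $h^2$.**

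## I. Introduction

RECURSIVE identification of RBF network weights relies on persistency of excitation (PE) of the regressor vector. The user observes or selects the network inputs, so the useful PE conditions are those stated in terms of the inputs.

Sanner and Slotine [17] obtained PE for inputs placed at the node centers. Gorinevsky [6] replaced the centers by explicit neighborhoods and treated networks that are affine in the control. Other neighborhood conditions are given in [11] and [13]. These conditions assign an input to each node. The state of a dynamical system, however, usually settles on a set of zero volume, which can miss most of the neighborhoods. The application to dynamical systems was left for further study in [6].

Deterministic learning theory [19], [20] addresses this case through *partial PE*. This is the assertion, sometimes qualified by "almost always," that a periodic or recurrent trajectory excites the grid nodes near it. Its level is discussed in [23], and it remains the stated basis of that theory [22]. Related work treats kernel spaces on limit sets [10] and analytic regressors under random exploration [14]. We know of no earlier result that decides which attractors excite the nearby nodes uniformly as the network is refined, or that finds the true order of the partial PE level.

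We answer the first question for Gaussian networks, and the second for Gaussian grids on analytic periodic orbits in general position. Neither recurrence nor volume is decisive. What matters is whether the input set is nearly flat at some place and scale.

The nonflatness condition comes from the theory of Markov's polynomial inequality [7] and from Diophantine approximation [4]. Estimates for a nondegenerate smooth function on nonflat measures are given in [8] and [5], and Lemma 2 below is an elementary relative of them. Here they have to be made uniform over networks with an unbounded number of weights.

Section II defines the networks and the excitation matrix. Section III gives the criterion and treats chaotic systems. Section IV deals with periodic orbits, and Section V with affine networks in closed loop. The theorems are proved in the Appendix.

## II. RBF Networks Driven by a Dynamical System

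### A. Network and Active Nodes

Fix the input dimension $n$, a relative width $d>0$, and one of the radial functions used in [6]:

$$\varphi(x)=e^{-|x|^2/d^2},\qquad \varphi(x)=(1+|x|^2/d^2)^{\pm1/2}.\tag{1}$$

A *network of spacing* $h\in(0,1]$ is a finite set of centers $Q_j\in\mathbb R^n$ with $|Q_i-Q_j|\ge h$ for $i\neq j$. Its regressor vector is

$$\Phi(p)=\operatorname{col}\{\phi_j(p)\},\qquad \phi_j(p)=\varphi\big((p-Q_j)/h\big).\tag{2}$$

Let $\mu$ be the distribution of the input $p$, a Borel probability measure with compact support $K$. Fix an activation radius $R>0$. A network is *carried by* a compact set $E\subset K$ if each center is within distance $Rh$ of $E$. The *active part* of a grid consists of its nodes within distance $Rh$ of $K$. Partial PE is PE of the active part.

### B. Excitation Matrix

With $B(x,r)$ denoting a closed ball, put

$$\Psi=\int\Phi\Phi^T d\mu,\qquad \mu_j=\mu\big(B(Q_j,(R+1)h)\big),\qquad M=\operatorname{diag}\{\mu_j\}.\tag{3}$$

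Thus $\mu_j$ is the frequency of visits to node $j$. Matrix inequalities are meant in the sense of quadratic forms.

For periodic or uniquely ergodic motion, averages of $\Phi\Phi^T$ over long windows tend to $\Psi$ uniformly in the starting time. The usual PE condition is then equivalent to $\Psi>0$. For a general ergodic $\mu$, the averages converge for almost every initial state. In that case $\Psi>0$ gives linear growth of the information matrix, though not a bound for every window of fixed length.

For an exact model with independent white output noise of unit variance, the least squares covariance after $T$ samples is asymptotically $\Psi^{-1}/T$. An inequality $\Psi\ge aM$ then bounds the variance of weight $j$ by $1/(aT\mu_j)$. Up to the factor $1/a$, this is the accuracy obtained by measuring that weight directly at each visit.

## III. Persistency of Excitation on Attractors

For a compact set $E$ and $x\in E$, define the relative thickness

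$$\beta_E(x,r)=\inf_{|\nu|=1}\ \max_{y\in E\cap B(x,r)}\frac{|\langle y-x,\nu\rangle|}{r}.\tag{4}$$

*Definition 1:* The set $K$ is *diffuse* if $\beta_K(x,r)$ has a positive lower bound over $x\in K$, $0<r\le1$. The measure $\mu$ is *doubling* if $\mu(B(x,2r))\le C_\mu\,\mu(B(x,r))$ for some constant $C_\mu$ and all $x\in K$, $r>0$.

*Theorem 1:*

(a) Let $\mu$ be doubling and $K$ diffuse. For each function (1) and all $d,R>0$, there is $a>0$ such that $\Psi\ge aM$ for every network carried by $K$, whatever its spacing and centers.

(b) For the Gaussian and any fixed $d>0$, $R\ge1/2$, the following are equivalent.

1. The measure $\mu$ is doubling and $K$ is diffuse.
2. There are $a,A>0$ such that every network carried by $K$ satisfies
$$aM\le\Psi\le AM.\tag{5}$$
3. There are $a,A>0$ such that (5) holds for the active part of every cubic grid of spacing $h\le1$, in every position and orientation.

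The input set may be very sparse. Consider the system $p_{k+1}=\varrho Op_k+bu_k$, where $O$ is orthogonal, $0<\varrho<1/2$, the pair $(O,b)$ is controllable, and the $u_k$ are independent fair signs. Its stationary state is distributed as $\sum_{l\ge0}\varrho^lO^lbu_l$.

Sign sequences that first differ in place $l$ give points at a distance comparable to $\varrho^l$, so $\mu$ is doubling. Changing one of the signs in places $l,\dots,l+n-1$ gives $n$ displacements. Up to signs, they form a rotated and scaled copy of a fixed basis, so $K$ is diffuse. Theorem 1 therefore applies, although the dimension $\log2/\log(1/\varrho)$ of $K$ can be arbitrarily small.

For chaotic attractors we use a nonuniform version of Definition 1, in the spirit of the quasi-decay condition of [5].

*Definition 2:* The measure $\mu$ is *weakly diffuse* if, for every compact $E\subset K$ and every $\theta>0$, almost every $x\in E$ satisfies $\beta_E(x,r)\ge r^\theta$ for all sufficiently small $r$.

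*Theorem 2:*

(a) Let $\mu$ be weakly diffuse. For each function (1) and all $d,R,\varepsilon>0$, there are a compact $E\subset K$ with $\mu(E)>1-\varepsilon$ and $h_0>0$ such that

$$\Psi\ge h^{\varepsilon}M\tag{6}$$

for every network of spacing $h\le h_0$ carried by $E$.

(b) The measure $\mu$ is weakly diffuse in each of the following cases.

1. It is an ergodic invariant measure of positive entropy for a $C^2$ diffeomorphism of $\mathbb R^2$, or for the flow of a $C^2$ vector field in $\mathbb R^3$.
2. For a constant $D>n-1$ and almost every $x$, $\log\mu(B(x,r))/\log r\to D$ as $r\to0$.

Case 1 includes the physical measures of the Hénon attractors in [3] and of the Lorenz attractor [1], [18]. No doubling assumption is needed.

## IV. Persistency of Excitation on Periodic Orbits

A smooth closed curve is not diffuse. We now compute how much excitation is lost on it in the standard setting of deterministic learning.

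Let $n\ge2$ and let $K$ be a simple closed curve with a real-analytic arclength parameterization $\gamma$. Let $\mu$ have an arclength density bounded above and away from zero. Every nonconstant periodic orbit of an analytic autonomous system has these properties.

Take the Gaussian network formed by the active part of the grid $h(\xi+\mathbb Z^n)$. All $\mu_j$ are comparable to $h$, so we put

$$\lambda(h,\xi)=\lambda_{\min}(\Psi)/h,\qquad \lambda(h)=\inf_\xi\lambda(h,\xi).\tag{7}$$

The infimum is over shifts with a nonempty active part.

Let $V=\{v\in\mathbb Z^n:0<|v|\le2R\}$, and let $k_v$ be the largest order of a zero of $\langle v,\gamma'\rangle$. Since the curve is closed, $k_v\ge1$. We have $k_v=\infty$ exactly when $K$ lies in a hyperplane orthogonal to $v$. Define

$$J=\max_{v\in V}\,k_v\lfloor 2R/|v|\rfloor,\tag{8}$$

with $J=0$ if $V$ is empty.

*Theorem 3:* In this setting the following statements hold, with positive constants independent of $h$ and $\xi$.

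(a) If $k_v=\infty$ for some $v\in V$, then $\lambda(h)=0$ for every $h$.

(b) Otherwise partial PE holds for all sufficiently fine grids and all shifts. For some integer $J'\ge J$ and all $h\le h_0$,

$$c\,h^{2J'}\le\lambda(h)\le C\,h^{2J}.\tag{9}$$

(c) In case (b), suppose that no tangent vector of $K$ is orthogonal to two linearly independent vectors of $V$. Then (9) holds with $J'=J$.

(d) If $4R^2\ge n+3$, then every shift satisfies $\lambda(h,\xi)\le Ch^{2\lfloor\sqrt{4R^2-n+1}\rfloor-2}$.

For $n=2$ the assumptions of (b) and (c) always hold, so the order is known for every analytic planar orbit.

*Corollary 1:* For any orbit as above, after almost every invertible linear change of the input coordinates, $\lambda(h)$ has the exact order $h^{2\lfloor2R\rfloor}$.

Indeed, by Sard's theorem $\langle u,\gamma'\rangle$ has only simple zeros for almost every $u$. Almost every $u'$ is then orthogonal to none of the finitely many tangents at these zeros. For a matrix $A$, apply this to $u=A^Tv$ and $u'=A^Tv'$, where $v,v'\in V$ are independent.

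As an example, take a circle in the plane with $d=1$ and $R=3$. This retains the Gaussians that reach about $10^{-4}$ on the orbit. The level (7) is $O(h^8)$ for every shift, and it has order $h^{12}$ at the worst one.

*Remark 1:* Recurrence alone does not imply partial PE, and $h_0$ must depend on the orbit. For given $h$ and $b>2$, the curve

$$\cosh\frac{2p_1}{hd^2}+\cosh\frac{2p_2}{hd^2}=b$$

is a periodic orbit of an analytic Hamiltonian system. By identity (16) below, any node and its four neighbors have linearly dependent regressors on it. For $R\ge2$, some such five nodes are all active.

*Remark 2:* The loss in (9) arises near the finitely many points where a tangent is orthogonal to some $v\in V$. If the nodes along fixed arcs around these points are deleted, all clusters in the proof can be taken to be single nodes, and the level (7) stays bounded below. This remedy uses the fixed grid. With arbitrary centers and $R\ge1/2$, two nodes placed symmetrically across the curve give a level $O(h^2)$ at any location. Thus the conclusion of Theorem 2(a) fails on these orbits.

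## V. Affine RBF Network Under State Feedback

The affine network of [6] models a mapping $f(p)+G(p)U$, $U\in\mathbb R^{N_u}$, with the regressor $\overline\Phi=\Phi(p)\otimes\operatorname{col}(1,U)$. The PE condition in [6] requires sufficiently different controls near each node. Under a smooth feedback $U=U(p)$, these controls differ only by $O(h)$. Let $\overline\Psi=\int\overline\Phi\,\overline\Phi^Td\mu$, evaluated with this feedback.

*Theorem 4:* Let $\varphi$ be Gaussian, $\mu$ doubling, and $K$ diffuse. Let $U:\mathbb R^n\to\mathbb R^{N_u}$, $1\le N_u\le n$, be $C^2$ with a Jacobian of rank $N_u$ on $K$. There are $c,C,h_0>0$ such that, for every network of spacing $h\le h_0$ carried by $K$, the largest $\lambda$ with $\overline\Psi\ge\lambda\,M\otimes I$ satisfies

$$ch^2\le\lambda\le Ch^2.\tag{10}$$

The weights of $f$ and $G$ are thus identifiable without dither. The separation comes from the network structure, so modeling errors may be amplified by a factor of order $1/h$.

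## VI. Conclusions

Gaussian networks with $R\ge1/2$ are excited in proportion to the node visit frequencies, uniformly in spacing and centers, exactly when the input measure is doubling and has diffuse support. For smooth planar diffeomorphisms and three-dimensional flows, positive entropy gives nearly the same lower bound on a set of nearly full probability. On analytic periodic orbits in general position, partial PE holds for fine Gaussian grids, but its worst level has order $h^{2\lfloor2R\rfloor}$.

The constants in Theorems 1, 2, and 4 come from a compactness argument and are not explicit. For $n\ge3$, the exact exponent remains open when the condition in Theorem 3(c) fails. Inactive nodes have to be treated as a disturbance, as is usual with partial PE.

## Appendix

The positive constants $c,C$ may change from line to line. They never depend on $h$, the centers, or the weights. The $C^m$ norm is the largest supremum of the modulus of a partial derivative of order at most $m$. We write $\alpha=1/d^2$.

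We begin with three lemmas. The gradient terms in them are needed only for Theorem 4.

*Lemma 1:* Given $N>0$, there are an integer $m\ge1$ and $\eta\in(0,1]$ with the following property. Let $q_j$ be finitely many points at mutual distances at least one, and let

$$f(x)=\sum_j(a_j\varphi+b_j\cdot\nabla\varphi)(x-q_j),\qquad z_j=(a_j,b_j).$$

Suppose that for some $i$ we have $|q_i|\le R$, $|z_i|=1$, and $|z_j|\le(1+|q_j-q_i|)^N$ for all $j$. Then

$$S:=\max_{|\kappa|\le m}|\partial^\kappa f(0)|\ge\eta,\qquad \|f\|_{C^{m+1}(B(0,2))}\le S/\eta.$$

*Proof:* Each function (1) is holomorphic and bounded by $C(1+|x|)$ in the complex ball of radius $c(1+|x|)$ about a real point $x$. By Cauchy's estimates,

$$|\partial^\kappa\varphi(x)|\le C^{|\kappa|+1}\kappa!\,(1+|x|)^{1-|\kappa|}.$$

Fix an integer $k$ with $2k\ge N+n+2$. Summing over the separated centers gives

$$|\partial^\kappa f(x)|\le C^{|\kappa|+1}\kappa!\,(1+|x|)^N,\qquad|\kappa|\ge2k.\tag{11}$$

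For fixed $\kappa$ and bounded $x$, the contribution of distant centers tends to zero uniformly in $f$.

Suppose that the first assertion fails for all $m,\eta$. Then there are admissible $f_l$ whose derivatives of order at most $l$ at zero are smaller than $1/l$. Along a subsequence, the centers and weights converge locally to a separated, possibly infinite, configuration. Its weights grow at most polynomially and are not all zero. Hence

$$T=\sum_j(a_j\delta_{q_j}+b_j\cdot\nabla\delta_{q_j})$$

is a nonzero tempered distribution.

Put $u=\Delta^k\varphi$. The function $T*u=\lim\Delta^kf_l$ is real analytic by (11), and all its derivatives vanish at zero. Thus $T*u=0$.

The Fourier transform $\hat u$ is smooth and nonzero off the origin. This is clear for the Gaussian. For the other two functions, $\hat\varphi$ equals there a nonzero multiple of $|\omega|^{-s}K_s(d|\omega|)$, where $s=(n\pm1)/2$ and $K_s$ is the positive modified Bessel function [21, Th. 8.15].

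Every $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R^n\setminus\{0\})$ is therefore $u*\psi_1$ for a Schwartz function $\psi_1$. By absolute convergence, $T*\psi=(T*u)*\psi_1=0$. So $\hat T$ is supported at the origin and $T$ is a polynomial. As $T$ has discrete support, $T=0$, a contradiction.

We may increase $m$ so that $m\ge2k$. Taylor's formula and (11) then bound the $C^{m+1}$ norm by $C(S+1)$. Since $S$ is bounded below, decreasing $\eta$ gives the second assertion. □

*Lemma 2:* Let $\|g\|_{C^{m+1}(B(0,2))}\le1$ and $\max_{|\kappa|\le m}|\partial^\kappa g(0)|\ge\eta$. For $0<\beta\le1$, define

$$\delta_m=\eta,\qquad \delta_{k-1}=\beta^2\delta_k^2/(4nm).$$

Thus $\delta_0=c_0\beta^{m'}$, where $m'=2^{m+1}-2$ and $c_0=c_0(n,m,\eta)$. Let $E_m\subset\dots\subset E_0$ be compact sets with $0\in E_m$. Suppose that $\beta_{E_{k-1}}(x,r)\ge\beta$ for $x\in E_k$, $\delta_0\le r\le1$, and $1\le k\le m$. Then $|g(y)|\ge\delta_0$ for some $y\in E_0\cap B(0,1)$.

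*Proof:* Starting from $x_m=0$, we construct $x_k\in E_k$ with $|x_k|\le1-k/m$ at which some derivative of order at most $k$ has modulus at least $\delta_k$.

If a derivative of order below $k$ has modulus at least $\delta_{k-1}$ at $x_k$, take $x_{k-1}=x_k$. Otherwise some derivative $u$ of order $k-1$ satisfies $|u(x_k)|<\delta_{k-1}$ and $|\nabla u(x_k)|\ge\delta_k$. Put $r=\beta\delta_k/(nm)$, so that $\delta_0\le r\le1/m$. By (4), there is $x_{k-1}\in E_{k-1}\cap B(x_k,r)$ with

$$|\nabla u(x_k)\cdot(x_{k-1}-x_k)|\ge\beta\delta_kr.$$

The Taylor remainder is at most $nr^2/2\le\beta\delta_kr/2$. Hence $|u(x_{k-1})|\ge\beta\delta_kr/2-\delta_{k-1}=\delta_{k-1}$. Take $y=x_0$. □

For $\sigma>n$, introduce the smoothed mass

$$w_r(x)=\int(1+|x-p|/r)^{-\sigma}d\mu(p).$$

Directly from this definition, for $0<t\le1$,

$$w_r(x)\le(1+|x-x'|/r)^\sigma w_r(x'),\qquad t^\sigma w_r\le w_{tr},\qquad \mu_j\le Cw_h(Q_j).\tag{12}$$

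*Lemma 3:* Take $m,\eta$ from Lemma 1 with $N=n+\sigma/2$. Let $\beta,\zeta\in(0,1]$ and $\delta=c_0\beta^{m'}$. Suppose that compact sets $E_m\subset\dots\subset E_0\subset K$ satisfy:

1. $\beta_{E_{k-1}}(x,r)\ge\beta$ for $x\in E_k$, $\delta h\le r\le h$, and $1\le k\le m$;
2. $\mu(B(y,r))\ge\zeta w_r(y)$ for $y\in E_0$ and $r=\delta h/(2n)$.

Then, for a network of spacing $h$ carried by $E_m$, every function

$$F(p)=\sum_j(a_j\varphi+b_j\cdot\nabla\varphi)\big((p-Q_j)/h\big)\tag{13}$$

satisfies

$$\int F^2d\mu\ge c\,\zeta\,\delta^{\sigma+2}\sum_j|z_j|^2\mu_j.\tag{14}$$

Here $z_j=(a_j,b_j)$, and $c$ depends only on $n,\varphi,R,\sigma$.

*Proof:* We select dominant nodes, much as good intervals are selected in [9]. Assume $z\ne0$, and put

$$A_j=|z_j|\,w_h(Q_j)^{1/2},\qquad\rho_{ij}=1+|Q_i-Q_j|/h.$$

Call $i$ *dominant* if $A_l\le\rho_{li}^nA_i$ for all $l$. Given $j$, choose $i$ to maximize $A_i\rho_{ij}^{-n}$. Then $A_j\le A_i\rho_{ij}^{-n}$, and $i$ is dominant because $\rho_{lj}\le\rho_{li}\rho_{ij}$. Since $\sum_j\rho_{ij}^{-2n}\le C$,

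$$\sum_jA_j^2\le C\sum_{i\ \mathrm{dominant}}A_i^2.$$

Let $i$ be dominant. By (12), $|z_j|\le\rho_{ij}^N|z_i|$. Choose $x\in E_m$ within distance $Rh$ of $Q_i$. Lemma 1 applies to $f=F(x+h\,\cdot)/|z_i|$. Lemma 2 applies to $g=\eta f/S$ and the sets $(E_k-x)/h$.

Since $|f|\ge|g|$ and $|\nabla g|\le n$, we obtain $y\in E_0\cap B(x,h)$ such that $|F|\ge|z_i|\delta/2$ on $B(y,\delta h/(2n))$. Assumption 2 and (12) give

$$\int_{B(Q_i,(R+2)h)}F^2d\mu\ge c\,\zeta\,\delta^{\sigma+2}A_i^2.$$

These balls have bounded overlap. Sum over the dominant nodes and use the last inequality in (12). □

*Proof of Theorem 1:* For doubling $\mu$, choose $\sigma>n$ with $2^\sigma>C_\mu$. Summation over dyadic annuli gives $w_r(y)\le C\mu(B(y,r))$ for $y\in K$. If $K$ is diffuse, Lemma 3 applies with all $E_k=K$ and with constant $\beta,\zeta$. This proves (a).

Doubling and (12) also give $w_h(Q_j)\le C\mu_j$. For fixed $b>0$, the sum $\sum_je^{-b|p-Q_j|^2/h^2}$ is bounded. The Cauchy–Schwarz inequality therefore yields

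$$\int\Big(\sum_j|z_j|e^{-b|p-Q_j|^2/h^2}\Big)^2d\mu\le C\sum_j|z_j|^2\mu_j.\tag{15}$$

Thus 1 implies 2 in (b). Clearly 2 implies 3.

Assume 3. For a grid with a node at $x\in K$, the upper bound in (5) gives

$$e^{-4\alpha(R+1)^2}\mu(B(x,2r))\le A\mu(B(x,r)),\qquad r=(R+1)h.$$

Larger radii are covered by $\inf_{x\in K}\mu(B(x,1))>0$. Hence $\mu$ is doubling.

Now suppose that $\beta_K(x,r)<\tau^2<1$ with $r\le1$, and let $\nu$ be a direction witnessing this in (4). Put $h=\tau r$ and choose a grid containing $x\pm h\nu/2$. Both nodes are active. In the variable $y=(p-x)/h$, the difference of their regressors is

$$F=2e^{-\alpha(|y|^2+1/4)}\sinh(\alpha\langle y,\nu\rangle).$$

On $K\cap B(x,r)$ we have $|\langle y,\nu\rangle|\le\tau$. Outside this ball, $|\langle y,\nu\rangle|\le|y|\le\tau|y|^2$. So $|F|\le C\tau e^{-\alpha|y|^2/2}$ on $K$, and

$$\int F^2d\mu\le C\tau^2w_h(x)\le C\tau^2\mu(B(x,h)).$$

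Both visit frequencies are at least $\mu(B(x,h))$, so (5) gives $a\le C\tau^2$. Thus $\beta_K$ is bounded below. □

*Proof of Theorem 2:* (a) Take $\sigma=n+1$. We first show that every measure is almost doubling; compare [5, Lemma 3.2]. Partition space into cubes $I$ of diameter $r$ with centers $y_I$. For $y\in I$ we have $\mu(B(y,r))\ge\mu(I)$, so

$$\int\frac{w_r(y)}{\mu(B(y,r))}\,d\mu(y)\le C\sum_Iw_r(y_I)\le C.$$

Fix $\theta>0$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $y$ the integrand is at most $r^{-\theta/2}$ for all small dyadic $r$. By (12), it follows that $\mu(B(y,r))\ge r^\theta w_r(y)$ for all small $r$.

Choose a compact $E_0\subset K$ on which this holds below a common radius. Using Definition 2, choose successively compact sets $E_k\subset E_{k-1}$, $1\le k\le m$, on which $\beta_{E_{k-1}}(x,r)\ge r^\theta$ below a common radius. Each of these choices can be made with a loss of measure less than $\varepsilon/(m+1)$. Put $E=E_m$.

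Set $\beta=\zeta=h^{2\theta}$. If $2\theta m'<1$, then $\delta h/(2n)\ge h^2$ for small $h$, and the assumptions of Lemma 3 hold. Therefore

$$\Psi\ge c\,h^{2\theta(1+m'(\sigma+2))}M.$$

The number $m'$ does not depend on $\theta$. Choosing $\theta$ small at the outset gives (6).

(b) *Case 1.* After a change outside a ball containing $K$, the system extends to a sphere, so results for compact manifolds apply. For a flow, choose a positive time whose time map is ergodic; all but countably many times have this property [15].

Ruelle's inequality [16] bounds the entropy $H$ by the sum of the positive Lyapunov exponents. Applied to the map and its inverse, it gives a positive exponent $\chi$ and a negative exponent. For a flow, the vector field is nonzero almost everywhere and has exponent zero. Thus all exponents are simple. The unstable direction, the stable direction, and (for a flow) the field direction form a basis at almost every point.

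We use the following consequence of [12, Prop. 7.3.1 and Th. C′]. Suppose that an ergodic measure of a $C^2$ diffeomorphism has one positive exponent $\chi$, which is simple. Then its conditional measures $\mu^u_x$ on unstable curves satisfy

$$\lim_{r\to0}\frac{\log\mu_x^u(B^u(x,r))}{\log r}=\frac H\chi\quad\text{for almost every }x,$$

where $B^u$ is an arclength ball in the curve.

Since $H>0$, the ball of radius $r^{1+\theta/2}$ carries a vanishing fraction of the mass of $B^u(x,r)$. By the density theorem on the curve, for almost every $x\in E$ the fraction carried by $E$ tends to one. For all small $r$, the unstable curve therefore contains a point of $E$ at arclength between $r^{1+\theta/2}$ and $r$ from $x$.

The inverse map gives such a point on the stable curve. For a flow, invariance, Fubini's theorem, and the Lebesgue density theorem show that, for almost every $x\in E$, time zero is a density point of the times spent in $E$. This gives such a point on the trajectory as well.

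As $r\to0$, the directions from $x$ to these $n$ points approach the basis directions, up to sign. Hence $\beta_E(x,r)\ge c(x)r^{\theta/2}\ge r^\theta$ for small $r$.

*Case 2.* We use a covering argument, as for [5, Th. 1.5]. Choose $t>0$ with $(2+\theta)t<\theta(D-n+1)$. Let $E'$ consist of the $x\in E$ such that $r^{D+t}\le\mu(B(x,r))\le r^{D-t}$ for all $r\le r_0$. These sets exhaust almost all of $E$ as $r_0\to0$.

At a $\mu$-density point $x$ of $E'$, we have $\mu(E'\cap B(x,r))\ge r^{D+t}/2$ for small $r$. If $\beta_E(x,r)<r^\theta$, this set is covered by $Cr^{-\theta(n-1)}$ balls of radius $r^{1+\theta}$ centered in $E'$. Its measure is then at most $Cr^{(1+\theta)(D-t)-\theta(n-1)}$. For small $r$ this is a contradiction. □

*Proof of Theorem 3:* Let $\ell$ be the length of $K$. Put $L=\ell/h$, $\Gamma(s)=\gamma(hs)/h$, and $q_j=Q_j/h$. In this proof we write $\phi_j(s)=e^{-\alpha|\Gamma(s)-q_j|^2}$ for $s\in\mathbb R/L\mathbb Z$. Then $\lambda(h,\xi)$ is comparable to the minimum of $\|\sum_j z_j\phi_j\|_{L^2}^2$ over $|z|=1$.

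Since the curve is simple and regular, $|\Gamma(s+u)-\Gamma(s)|\ge c|u|$ for $|u|\le L/2$. If $q_j=q_0+v$, then for any $s_0$,

$$\phi_j(s)=\frac{\phi_j(s_0)}{\phi_0(s_0)}\,\phi_0(s)\,e^{2\alpha y_v(s)},\qquad y_v(s)=\langle v,\Gamma(s)-\Gamma(s_0)\rangle.\tag{16}$$

*Step 1: Upper bounds.* Suppose that $\langle v,\gamma'\rangle$ vanishes to order at least $k$ at $hs_0$, and that the nodes $q_0,q_0+v,\dots,q_0+lv$ lie in $B(\Gamma(s_0),R)$. By (16),

$$F=\phi_0\,(e^{2\alpha y_v}-1)^l$$

is a combination of their regressors with $|z|\ge1$. With $u=s-s_0$, we have

$$|y_v|\le\min\{|v||u|,\ Ch^k|u|^{k+1}\},\qquad\phi_0\le Ce^{-cu^2}.$$

Hence $\|F\|_{L^2}^2\le Ch^{2kl}$.

A suitable shift allows $l=\lfloor2R/|v|\rfloor$, which proves the upper bound in (9). If $k_v=\infty$, then $F=0$, which proves (a).

For (d), let $v$ be a coordinate vector and $k=1$. For every shift, some grid line parallel to $v$ passes within $\sqrt{n-1}/2$ of $\Gamma(s_0)$. It has at least $\lfloor\sqrt{4R^2-n+1}\rfloor$ nodes in the ball.

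*Step 2: Clusters.* Assume from now on that all $k_v$ are finite and $h$ is small. For each active node, choose a nearest point $\Gamma(s_j)$. Then $b_j=q_j-\Gamma(s_j)$ is orthogonal to $\Gamma'(s_j)$, and $|b_j|\le R$. A unit interval contains at most $N_0=N_0(n,R)$ of the $s_j$, counted with multiplicity.

Fix $\varepsilon_0\le1/N_0$, and group the $s_j$ into maximal chains with successive gaps at most $\varepsilon_0$. Each such cluster has at most $N_0$ members and diameter at most $N_0\varepsilon_0$. Different clusters are more than $\varepsilon_0$ apart. Two members of a cluster satisfy

$$|q_i-q_j|\le2R+N_0\varepsilon_0,\qquad|\langle q_i-q_j,\Gamma'(s_j)\rangle|\le C\varepsilon_0.$$

Lengths of integer vectors form a discrete set, so for small $\varepsilon_0$ we have $q_i-q_j\in V$. Under the assumption of (c), $|\langle v,\gamma'\rangle|+|\langle v',\gamma'\rangle|\ge c$ for independent $v,v'\in V$. In that case, for small $\varepsilon_0$, the nodes of each cluster are collinear. We fix $\varepsilon_0$ accordingly, independently of $h$ and $\xi$.

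*Step 3: One cluster.* Let $\mathcal C$ be a cluster, label one of its members $0$, and put $I=[s_0-1,s_0+1]$. We claim that

$$\Big\|\sum_{j\in\mathcal C}z_j\phi_j\Big\|_{C^{N_0}(I)}\ge c\,h^{J'}|z_{\mathcal C}|\tag{17}$$

for a fixed $J'$, and that $J'=J$ is allowed in case (c). The constant factors in (16) are bounded above and below, and $1/\phi_0$ has bounded derivatives on $I$. It therefore suffices to prove (17) for the functions $e^{2\alpha y_v}$. The claim is immediate for a single node.

We use an elementary fact. If $\|u\|_{C^{k+1}}\le C$ and $\max_{i\le k}|u^{(i)}(t_0)|\ge c$, then for small $h$,

$$\max_{|t-t_0|\le h}|u(t)|\ge c'h^k.\tag{18}$$

Indeed, one derivative has modulus at least $c/2$ on this interval, and we take a finite difference of that order.

For a collinear cluster, choose $q_0$ to be an end node. The nodes are among $q_0,q_0+v,\dots,q_0+lv$, where $v\in V$ and $l|v|\le2R$. The combination is then a polynomial of degree at most $l$ in $X=e^{2\alpha y_v}$. Apply (18) to $\langle v,\gamma(t)-\gamma(hs_0)\rangle$ with $k=k_v+1$. It shows that, on $I$, the variable $X$ covers a bounded interval of length at least $ch^{k_v}$. Lagrange interpolation at $l+1$ equally spaced points gives (17) with exponent $k_vl\le J$.

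For a general cluster, the $i$th derivative of $e^{2\alpha y_v}$ equals $e^{2\alpha y_v}\pi_{i,v}(hs)$, where

$$\pi_{0,v}=1,\qquad\pi_{i+1,v}=2\alpha\langle v,\gamma'\rangle\pi_{i,v}+h\pi_{i,v}'.$$

Form the square matrix $[\pi_{i,v}]$ with $0\le i<|\mathcal C|$ and $v=q_j-q_0$, $j\in\mathcal C$. By the Vandermonde formula, its determinant is

$$\pm\prod_{j<j'}2\alpha\langle q_j-q_{j'},\gamma'\rangle+O(h)$$

in each $C^k$ norm. Only finitely many such products occur, and their zeros have order at most $J_1=N_0^2\max_Vk_v$. By (18), the determinant has modulus at least $ch^{J_1}$ at $hs$ for some $s\in I$. Cramer's rule gives (17) with $J'=\max\{J,J_1\}$.

*Step 4: Reduction to Gaussians on a line.* Write

$$\Gamma(s_j+u)-\Gamma(s_j)=u\,\omega_j(hu),\qquad\omega_j(\tau)=\int_0^1\gamma'(hs_j+t\tau)\,dt.$$

Then $\phi_j(s_j+u)=\Xi(hu,u)$, where $\Xi(\tau,u)=e^{-\alpha|u\omega_j(\tau)-b_j|^2}$. For $|\tau|\le\ell/2$ we have $|\omega_j|\ge c$, so $\Xi\le Ce^{-cu^2}$. Each $\tau$-derivative of $\Xi$ is $\Xi$ times a polynomial in $u$ with uniformly smooth coefficients. Moreover, $\Xi(0,u)=e^{-\alpha|b_j|^2}g(u)$, where $g(u)=e^{-\alpha u^2}$.

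Taylor's formula in $\tau$ through order $J'$, with integral remainder, gives

$$\phi_j(s_j+u)=P_j(u)g(u)+r_j(u),\qquad|u|\le L/2.$$

Here $P_j$ has degree at most $3J'$ and bounded coefficients, while

$$|r_j(u)|\le Ch^{J'+1}e^{-cu^2},\qquad\|r_j\|_{C^{N_0}[-2,2]}\le Ch^{J'+1}.$$

Let $H_{\mathcal C}(s)=\sum_{j\in\mathcal C}z_j(P_jg)(s-s_j)$, and let $H$ be the $L$-periodization of $\sum_{\mathcal C}H_{\mathcal C}$. Periodization changes each term by $O(|z_j|e^{-cL^2})$. The bounded density of the $s_j$ and (17) give

$$\Big\|\sum_jz_j\phi_j-H\Big\|_{L^2}\le Ch^{J'+1}|z|,\qquad\|H_{\mathcal C}\|_{C^{N_0}}\ge ch^{J'}|z_{\mathcal C}|.\tag{19}$$

*Step 5: Different clusters do not cancel.* It remains to show that

$$\sum_{\mathcal C}\|H_{\mathcal C}\|_{C^{N_0}}^2\le C\|H\|_{L^2}^2.\tag{20}$$

This is an Ingham-type inequality with divided differences; compare [2]. We give a direct proof.

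We have $H_{\mathcal C}=g*T_{\mathcal C}$, where $T_{\mathcal C}$ is a combination of derivatives of order at most $3J'$ of point masses at the $s_j$. List the points of the cluster as $a_0,a_1,\dots$, repeating each $3J'+1$ times. The list has at most $k=N_0(3J'+1)$ entries. By Newton's interpolation formula,

$$T_{\mathcal C}\psi=\sum_lt_{\mathcal C,l}\,\psi[a_0,\dots,a_l]$$

for some coefficients $t_{\mathcal C,l}$, where brackets denote divided differences.

A divided difference of order $l$ is bounded by the supremum of $|\psi^{(l)}|$ on the interval spanned by the cluster. Hence $\|H_{\mathcal C}\|_{C^{N_0}}\le C|t_{\mathcal C}|$. For $T=\sum_{\mathcal C}T_{\mathcal C}$ on the circle, the Sobolev embedding on unit intervals also gives

$$|T\psi|\le C|t|\,\|\psi\|_{W^{k+1,2}}.$$

Near each cluster, multiply the polynomial $\sum_lt_{\mathcal C,l}\prod_{i<l}(s-a_i)$ by a smooth cutoff. Choose the cutoff equal to one near the interval spanned by the cluster, and supported within $\varepsilon_0/3$ of it. Let $\psi$ be the sum of these functions. The Newton polynomials are dual to the divided differences, so

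$$T\psi=|t|^2,\qquad\|\psi\|_{W^{k+2,2}}\le C|t|.$$

Split the Fourier series of $\psi$ at the frequency $\Omega$. The high-frequency part satisfies $|T\psi_{\rm high}|\le C|t|^2/\Omega$, which is at most $|t|^2/2$ for a fixed large $\Omega$. Since $\hat g$ is bounded below on $[-\Omega,\Omega]$, we can write $\psi_{\rm low}=g*\psi_1$ with $\|\psi_1\|_{L^2}\le C|t|$. Then

$$|t|^2/2\le|T\psi_{\rm low}|=\Big|\int_0^LH\psi_1\,ds\Big|\le C|t|\,\|H\|_{L^2}.$$

This proves (20). Together with (19), it gives $\|\sum_jz_j\phi_j\|_{L^2}\ge ch^{J'}|z|$ for small $h$, which completes (b) and (c). □

*Proof of Theorem 4:* Consider $F(p)=\sum_j(a_j+b_j\cdot U(p))\phi_j(p)$. In the $j$th term, expand $U$ to first order at $Q_j$ and use $x\varphi(x)=-(d^2/2)\nabla\varphi(x)$. We obtain $F=F_1+F_2$, where $F_1$ has the form (13) with the weights

$$z_j=\Big(a_j+b_j\cdot U(Q_j),\ -\tfrac12hd^2\,DU(Q_j)^Tb_j\Big).$$

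On $K$, the remainder satisfies

$$|F_2|\le Ch^2\sum_j|b_j|e^{-\alpha|p-Q_j|^2/(2h^2)}.$$

For small $h$, the rank assumption gives $|z_j|^2\ge ch^2(a_j^2+|b_j|^2)$. Apply Lemma 3 to $F_1$, as in the proof of Theorem 1, and apply (15) to $F_2$. Then

$$\|F\|_{L^2(\mu)}\ge(ch-Ch^2)\Big(\sum_j(a_j^2+|b_j|^2)\mu_j\Big)^{1/2},$$

which gives the lower bound in (10).

For the upper bound, use a single node with $|b_j|=1$ and $a_j=-b_j\cdot U(Q_j)$. Then $|F|\le C|p-Q_j|\phi_j$ on $K$, and (15) gives $\int F^2d\mu\le Ch^2\mu_j$. □

## References

[1] V. Araújo, M. J. Pacifico, E. R. Pujals, and M. Viana, "Singular-hyperbolic attractors are chaotic," *Trans. Amer. Math. Soc.*, vol. 361, pp. 2431–2485, 2009.

[2] C. Baiocchi, V. Komornik, and P. Loreti, "Ingham–Beurling type theorems with weakened gap conditions," *Acta Math. Hungar.*, vol. 97, pp. 55–95, 2002.

[3] M. Benedicks and L.-S. Young, "Sinai–Bowen–Ruelle measures for certain Hénon maps," *Invent. Math.*, vol. 112, pp. 541–576, 1993.

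[4] R. Broderick, L. Fishman, D. Kleinbock, A. Reich, and B. Weiss, "The set of badly approximable vectors is strongly $C^1$ incompressible," *Math. Proc. Cambridge Philos. Soc.*, vol. 153, pp. 319–339, 2012.

[5] T. Das, L. Fishman, D. Simmons, and M. Urbański, "Extremality and dynamically defined measures, part I: Diophantine properties of quasi-decaying measures," *Selecta Math.*, vol. 24, 2018; arXiv:1504.04778.

[6] D. Gorinevsky, "On the persistency of excitation in radial basis function network identification of nonlinear systems," *IEEE Trans. Neural Networks*, vol. 6, no. 5, pp. 1237–1244, 1995.

[7] A. Jonsson and H. Wallin, *Function Spaces on Subsets of $\mathbb R^n$*. Harwood Academic, 1984.

[8] D. Kleinbock, E. Lindenstrauss, and B. Weiss, "On fractal measures and Diophantine approximation," *Selecta Math.*, vol. 10, pp. 479–523, 2004.

[9] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, vol. 129, pp. 3037–3047, 2001.

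[10] A. J. Kurdila, J. Guo, S. T. Paruchuri, and P. Bobade, "Persistence of excitation in reproducing kernel Hilbert spaces, positive limit sets, and smooth manifolds," arXiv preprint, 2019.

[11] A. J. Kurdila, F. J. Narcowich, and J. D. Ward, "Persistency of excitation in identification using radial basis function approximants," *SIAM J. Control Optim.*, vol. 33, pp. 625–642, 1995.

[12] F. Ledrappier and L.-S. Young, "The metric entropy of diffeomorphisms. Part II: Relations between entropy, exponents and dimension," *Ann. of Math.*, vol. 122, pp. 540–574, 1985.

[13] S. Lu and T. Başar, "Robust nonlinear system identification using neural-network models," *IEEE Trans. Neural Networks*, vol. 9, pp. 407–429, 1998.

[14] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[15] C. Pugh and M. Shub, "Ergodic elements of ergodic actions," *Compositio Math.*, vol. 23, pp. 115–122, 1971.

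[16] D. Ruelle, "An inequality for the entropy of differentiable maps," *Bol. Soc. Brasil. Mat.*, vol. 9, pp. 83–87, 1978.

[17] R. M. Sanner and J.-J. E. Slotine, "Stable recursive identification using radial basis function networks," in *Proc. Amer. Contr. Conf.*, 1992, pp. 1829–1833.

[18] W. Tucker, "A rigorous ODE solver and Smale's 14th problem," *Found. Comput. Math.*, vol. 2, pp. 53–117, 2002.

[19] C. Wang and D. J. Hill, "Learning from neural control," *IEEE Trans. Neural Networks*, vol. 17, pp. 130–146, 2006.

[20] C. Wang and D. J. Hill, *Deterministic Learning Theory for Identification, Recognition, and Control*. Boca Raton, FL: CRC Press, 2010.

[21] H. Wendland, *Scattered Data Approximation*. Cambridge, U.K.: Cambridge Univ. Press, 2005.

[22] C. Yuan, M. Zhou, and Y. Fu, "Extended deterministic learning under local finite-time excitation," arXiv:2611.28540, 2026.

[23] T. Zheng and C. Wang, "Relationship between persistent excitation levels and RBF network structures, with application to performance analysis of deterministic learning," *IEEE Trans. Cybern.*, vol. 47, pp. 3380–3392, 2017.
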